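# How Long Can Preference Optimization Be Trained Under Noisy Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are aligned on human comparisons, many of which are wrong. Im and Li (2026) showed that DPO, IPO, SLiC and related losses still reach exponentially small risk on two clusters of hyperspherical embeddings. Their guarantee requires nearly antipodal clusters and a training run too short for the decision boundary to move. We remove both restrictions. With $N$ samples and noise rate $\epsilon$, convex losses reach exponentially small risk at every cluster angle, up to training time of order $(1-2\epsilon)\sqrt N$. For DPO and IPO under random mislabeling, we determine the risk exponent up to constant factors along the trajectory, after an explicit warm-up and above a floor of order $1+d/N$ in dimension $d$. This shows that the horizon is optimal unless $(1-2\epsilon)^2N\gtrsim d^2$, in which case early stopping is unnecessary. For SLiC at a fixed noise rate, it is already unnecessary when $N\gtrsim d$. Finally, we compute the exact limiting risk curve near $\epsilon=1/2$ and compare it with a lower bound for all learners.

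## 1 Introduction

Preference optimization fits a language model to pairwise judgments about its responses. Widely used objectives include DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and SLiC (Zhao et al., 2023). All three are instances of generalized preference optimization, or GPO (Tang et al., 2024). Since annotators make mistakes, a practitioner needs to know how much noise these objectives tolerate and when to stop training.

Im and Li (2026) studied this problem for embeddings drawn from two von Mises–Fisher (vMF) distributions with normalized concentration $\gamma$ and mean directions an angle $2\phi$ apart. Their main theorem bounds the risk by $c\exp(-d\gamma^2/(5(2+\gamma)))$. Its formal version requires $\cos\phi<1/5$ and $\tan\phi\le\sqrt{\log N}$, which together force $N>e^{24}$. It also stops training before time $1/100$, in units where a gradient step of size one is stable for the smooth losses. This leaves the following question.

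> ***For which noise rates, data geometries and training times does preference optimization generalize?***

We answer it in the same model, by following the boundary as it moves. Our contributions are:

1. **A stronger guarantee.** Theorem 3.3 holds at every angle, for both noise models of Im and Li. For convex losses it extends the horizon from a small constant to order $(1-2\epsilon)\sqrt N$. It implies their risk bound with a larger exponent.
2. **Matching bounds along the trajectory.** Theorem 3.4 determines the order of the risk exponent for DPO and IPO as a function of noise, sample size, dimension, geometry and time. Corollary 3.5 shows that the new horizon is sharp for these losses. Theorem 3.6 shows that SLiC can outlast them.
3. **The risk curve near pure noise.** Im and Li showed that the second derivative of the expected risk vanishes at $\epsilon=1/2$. Theorem 3.7 gives the whole limiting curve around that point, together with a lower bound for every learner.

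## 2 Preliminaries on Preference Optimization

As in Im and Li (2026), the policy is $\mathrm{softmax}(Wx)$, where $x\in\mathbb R^d$ is the unit-norm embedding of a prompt under a frozen backbone. The reference policy uses $W_0$, where training starts. Each comparison is between two fixed tokens with one-hot vectors $\mathbf e_+$ and $\mathbf e_-$. The label $\tilde y_i\in\{\pm1\}$ records which token was marked as preferred.

**Generalized Preference Optimization (GPO).** Put $w=\beta(W-W_0)^\top(\mathbf e_+-\mathbf e_-)$ and $X_i=\tilde y_ix_i$, where $\beta$ is the scale of the implicit reward. The reward margin of sample $i$ is $w\cdot X_i$, so the GPO objective with loss $f$ is
$$L(w)=\frac1N\sum_{i=1}^N f(w\cdot X_i).$$
Gradient flow on $W$ with inverse learning rate $\tau$ gives $\tau\dot w=-2\beta^2\nabla L(w)$.

Suppose that $f'(0)=-G<0$ and $|f''|\le D$. We impose the second bound on all of $\mathbb R$, since mislabeled samples have negative margins. Replace $f(z)$ by $Df(Gz/D)/G^2$ and $w$ by $Dw/G$, and measure time in units of $\tau/(2\beta^2D)$. For the hinge loss, only rescale time, by $\tau/(2\beta^2)$. Predictions are unchanged, and the dynamics become
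$$\dot w_t=-\nabla L(w_t),\qquad w_0=0.$$
For the hinge loss this means the subgradient flow (Brézis, 1973).

**Definition 2.1 (Losses).** A loss is *admissible* if it is the hinge loss $\max(0,1-z)$ of SLiC, or is twice differentiable with $f'(0)=-1$ and $|f''|\le1$. An admissible loss is *regular* if it is $C^2$, with $f\ge0$ and $f''>0$.

After rescaling, DPO is $\log(1+e^{-2z})$ and IPO is $(1-z)^2/2$. Both are regular.

**Definition 2.2 (Population risk).** For a fresh embedding $x$ with true preference $y$, let $\mathcal R(w)=\mathbb P(y\,w\cdot x\le0)$.

## 3 How Long Does GPO Generalize Under Noisy Feedback?

### 3.1 Models of Preference Data and Noisy Feedback

The distribution $\mathrm{vMF}(\mu,\kappa)$ has density proportional to $e^{\kappa\mu\cdot x}$ on the unit sphere. Let $d\ge3$ and $\gamma=2\kappa/d>0$. For orthonormal $u,v$ and $0<\phi\le\pi/2$, put
$$\mu_\pm=\cos\phi\;v\pm\sin\phi\;u.$$
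There are $N$ independent samples. Half have $y_i=1$ and $x_i\sim\mathrm{vMF}(\mu_+,\kappa)$, and half have $y_i=-1$ and $x_i\sim\mathrm{vMF}(\mu_-,\kappa)$. Test samples come from the balanced mixture. The two noise models are those of Im and Li.

**Definition 3.1 (Mislabeled data).** The labels are $\tilde y_i=\xi_iy_i$. The signs $\xi_i$ are i.i.d., independent of the embeddings, and equal to $-1$ with probability $\epsilon$.

**Definition 3.2 (Uncertain data).** For $\omega\in(0,\infty)$, the labels are drawn independently given the embeddings, with $\mathbb P(\tilde y_i=1\mid x_i)=1/(1+e^{-\kappa(\mu_+-\mu_-)\cdot x_i/\omega})$.

In both models, $\epsilon=\mathbb P(\tilde y_i\ne y_i)$ denotes the actual noise rate. For uncertain data it is always below $1/2$ (Lemma A.3). Let $A=\mathbb E[\mu\cdot x]$ under $\mathrm{vMF}(\mu,\kappa)$, and define
$$\eta=1-2\epsilon,\qquad \rho=A\sin\phi,\qquad \zeta=A\cos\phi,\qquad \sigma^2=\frac A\kappa,\qquad S=\frac{\rho^2}{\sigma^2}.$$
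The class means are $2\rho$ apart, and $S$ is the signal-to-noise ratio. Lemma A.1 gives $\gamma/(2+\gamma)\le A\le1$, so $S\asymp d$ for fixed $\gamma$ and $\phi$.

Let $Q(s)=\mathbb P(n\cdot x\le0)$ for $x\sim\mathrm{vMF}(\mu,\kappa)$ and a unit vector $n$ with $n\cdot\mu=s$. The Bayes rule is $w=u$, and its risk is $Q(\sin\phi)$.

### 3.2 Analyzing Generalization via Margins and Norms

The risk depends only on the margins at the two class means, divided by $\|w_t\|$. For a regular loss, these margins saturate at order $\eta$ by time $\rho^{-2}$, when the pulls of correct and incorrect labels balance. The norm keeps growing at speed about $\sigma\sqrt{d/N}$, as the model fits individual samples. We control the margins and the norm separately, from above and from below.

### 3.3 Generalization Guarantees

**Theorem 3.3 (Generalization at every angle).** *Consider either noise model with $\epsilon<1/2$. For $\delta\in(0,1)$, let*
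$$\vartheta(t)=\frac{1+4t}{\eta\rho}\cdot\frac{4+\sqrt{2\log(1/\delta)}}{\sqrt N}.$$
*With probability at least $1-\delta$, the following holds for every convex admissible loss and every $t>0$ with $\vartheta(t)<\sin\phi$. Writing $\theta_t=\arcsin\vartheta(t)$,*
$$\mathcal R(w_t)\le Q\big(\sin(\phi-\theta_t)\big)\le\exp\left(-\frac{d\gamma^2\sin^2(\phi-\theta_t)}{4(2+\gamma)}\right).$$
*For nonconvex admissible losses, the same holds with $e^t\vartheta(t)$ in place of $\vartheta(t)$.*

The middle term is the Bayes risk at half-angle $\phi-\theta_t$. For fixed $\gamma,\phi,\delta$, the lost angle $\theta_t$ tends to zero, uniformly in $d$, whenever $1+t=o(\eta\sqrt N)$.

To describe later times, and the sharp dependence on the geometry, define
$$\mathcal E(t)=\min\left\{S,\ \frac{\eta^2N}{d}\Big(1+\frac{S}{1+\rho^2t}\Big)^2\right\}.$$

**Theorem 3.4 (Risk exponent along the trajectory).** *Fix a regular loss, $\epsilon_0\in(0,1/2)$, $\gamma_0>0$ and $\delta\in(0,1)$. There is a constant $C$, depending only on these, with the following property. Suppose that the data are mislabeled, with $\epsilon\ge\epsilon_0$, $\gamma\sin^2\phi\le\gamma_0$, $d\ge C$ and $\eta\sqrt N\ge C$. Then, with probability at least $1-\delta$, both statements below hold for all $t>0$.*

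*(a) The risk satisfies $\log(1/\mathcal R(w_t))\le C\,(\mathcal E(t)+1+d/N)$.*

*(b) If $\mathcal E(t)\ge C(1+d/N)$ and*
$$\eta\sqrt N\,\max\{\sin^2\phi,\ \rho^2t\}\ge C,\tag{1}$$
*then $\log(1/\mathcal R(w_t))\ge\mathcal E(t)/C$.*

Under the conditions of (b), therefore, $\mathcal R(w_t)=e^{-\Theta(\mathcal E(t))}$. The warm-up condition (1) always holds from time $\rho^{-2}$ onward, however small $\phi$ is.

**Corollary 3.5 (Sharp horizon for DPO and IPO).** *Fix a regular loss and $\gamma,\phi,\epsilon_0,\delta$. Consider a sequence of mislabeled problems and times $t>0$, with $\epsilon\ge\epsilon_0$, $d\to\infty$ and $\eta\sqrt N\to\infty$. Eventually, with probability at least $1-\delta$,*
$$\mathcal R(w_t)=\begin{cases}e^{-\Theta(d)}&\text{if }\min(t,d)=O(\eta\sqrt N),\\ e^{-o(d)}&\text{if }\min(t,d)/(\eta\sqrt N)\to\infty.\end{cases}$$

**Proof.** Here $\mathcal E(t)\asymp d\min\{1,\eta^2N/\min(1+t,d)^2\}$ and $1+d/N=o(d)$. Condition (1) eventually holds, so Theorem 3.4 applies. ∎

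**Theorem 3.6 (SLiC without early stopping).** *Fix $\gamma$, $\phi$, $\delta$ and a mislabeling rate $\epsilon\in(0,1/2)$. There is a constant $C$ such that, if $d\ge C$ and $N\ge Cd$, then with probability at least $1-\delta$ the hinge loss satisfies*
$$\sup_{t>0}\mathcal R(w_t)\le e^{-d/C}.$$

The last result treats the window in which $\eta\sqrt N$ stays bounded. Let $\Phi$ be the standard normal distribution function, and let $A_\gamma=(\sqrt{1+\gamma^2}-1)/\gamma$.

**Theorem 3.7 (Risk curve near pure noise).** *Fix an admissible loss, $\gamma$, $\phi$ and $t>0$. Put*
$$H(\lambda)=\lambda\int_0^te^{-f''(0)\lambda s}\,ds,\qquad H_u=H(A_\gamma^2\sin^2\phi),\qquad H_v=H(A_\gamma^2\cos^2\phi).$$
*For mislabeled data with $\epsilon\le1/2$, let $N,d\to\infty$ at any relative rate, with $\eta\sqrt N\to\ell\in[0,\infty)$.*

*(a) The expected risk satisfies*
$$\mathbb E\,\mathcal R(w_t)\longrightarrow\Phi\left(-\ell\,\frac{H_u}{\sqrt{H_u^2+H_v^2}}\right).$$

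*(b) Consider any learner that receives the pairs $(x_i,\tilde y_i)$ in random order. It may know $\kappa$, $\epsilon$ and the unordered pair $\{\mu_+,\mu_-\}$. For one of the two assignments of these means to the classes, its expected risk is at least*
$$\mathbb P\big(\mathrm{Bin}(N,\epsilon)>N/2\big)\longrightarrow\Phi(-\ell).$$

**Theoretical insight.** Training time matters in both directions, and the choice of loss matters at long times.

> **Key takeaways**
>
> 1. **Stopping late.** For fixed $\gamma$ and $\phi$, the exponent of DPO and IPO has order $d$ until time $\eta\sqrt N$. It then falls as $d\eta^2N/t^2$, until it levels off at $\eta^2N/d$ or reaches the floor $1+d/N$.
> 2. **Stopping early.** As $t\to0$, the factor multiplying $-\ell$ in Theorem 3.7 tends to $\sin^2\phi/\sqrt{\sin^4\phi+\cos^4\phi}$, which is small for close clusters. For DPO and IPO it tends to $1/\sqrt2$ as $t\to\infty$ when $\phi<\pi/2$, and it equals $1$ when $\phi=\pi/2$. In this limit they need at most twice as many samples as any learner.
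> 3. **Choice of loss.** At a fixed noise rate, retaining risk $e^{-\Omega(d)}$ forever takes order $d^2$ samples for DPO and IPO. Order $d$ samples suffice for SLiC.

## 4 Connecting Theory to Practice

### 4.1 The Regime of the Earlier Bound

The hypotheses of Im and Li (2026, Theorem B.4) imply
$$N\ge25,\qquad \cos\phi<\frac15,\qquad \eta\ge800\Big(\frac{2+\gamma}{\gamma}\Big)^3\sqrt{\frac{\log N}{N}},\qquad t<\frac1{100},$$
where for SLiC we take $\beta\le1$.

Apply Theorem 3.3 with $\delta=1/N$. We have $\eta\rho\ge780\sqrt{\log N/N}$ and $4+\sqrt{2\log N}\le3.7\sqrt{\log N}$. Hence $e^t\vartheta(t)<0.07$ for $t\le1$, and $\cos(\phi-\theta_t)<0.27$. With probability at least $1-1/N$, every admissible loss therefore satisfies
$$\mathcal R(w_t)\le\exp\left(-0.23\,\frac{d\gamma^2}{2+\gamma}\right)\qquad\text{for all }0<t\le1.$$
This is their risk bound with $0.23$ in place of $1/5$ and with $c=1$.

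### 4.2 The Regimes Seen in Experiments

We run no new experiments. The controlled experiments of Im and Li use $\phi=\pi/3$ and $\phi=\pi/2$. Their formal theorem excludes both angles, while ours allow them.

For Llama-3.1-8B, they report an average embedding norm of 139.6, an average cosine of 0.9557, and class-mean distances of 5.090 and 18.259. In the vMF model, these correspond to $\phi\approx1^\circ$ and $\phi\approx4^\circ$. The saturation times $\rho^{-2}$ are then about 3000 and 230. Small angles and long times are thus the relevant regime for these embeddings, although our constants do not yield numerical guarantees at their sample sizes.

## 5 Related Works

**Robustness of preference optimization.** The closest work is Im and Li (2026), from which we take the data model, the noise models and the loss family. Chowdhury et al. (2024) give guarantees for a debiased DPO loss that uses the flip rate. We study the unmodified losses.

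**Training dynamics under label noise.** Liu et al. (2020) proved that a linear classifier on a Gaussian mixture first learns and later memorizes. The qualitative picture in Section 3.2 goes back to their work. Wu et al. (2025) analyze early stopping in well-specified logistic regression. Buna et al. (2026) prove minimax excess-risk rates for logistic gradient descent on Gaussian mixtures with flipped labels. Their result concerns an oracle stopping time and decaying covariance spectra, with constants that depend on the mean and covariance. Theorem 3.4 concerns the risk exponent along the trajectory, with explicit dependence on the signal strength.

**Classification of mixtures.** At $t=0$, the function $\mathcal E$ has the form of the minimax exponent for clean Gaussian mixtures (see Minsker et al., 2021), with $\eta^2N$ in place of $N$. Chatterji and Long (2021) and Hashimoto et al. (2025) study the maximum-margin classifier under label noise. The strong-signal bounds of Hashimoto et al. are governed by $d/N$, the scale of our floor. Talwar (2020) gives conditions under which hinge-loss minimization resists label errors, which is close in spirit to Theorem 3.6.

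**Proof techniques.** The comparison with the population trajectory in Appendix A follows an idea of Amir et al. (2022). Property (E4) in Appendix B uses the small-ball method of Koltchinskii and Mendelson (2015). Lemma B.2 is standard for convex gradient flows, and Theorem 3.7(b) uses Le Cam's two-point method.

## 6 Conclusion

In the vMF model, generalization under noisy feedback needs neither nearly antipodal clusters nor an almost stationary boundary. Convex GPO losses keep an exponent of the Bayes order up to time $(1-2\epsilon)\sqrt N$. For DPO and IPO this horizon is sharp, unless the sample is large enough to make stopping unnecessary.

**Limitations and future work.** The analysis concerns gradient flow with a frozen backbone and single-token responses. Only Theorem 3.3 covers uncertain data. Theorem 3.4 assumes a noise rate bounded away from zero, and it does not determine the exponent below the floor $1+d/N$ or before the warm-up. Resolving these cases, and finding a matching formula for SLiC, remain open.

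## A Proof of Theorem 3.3

**Lemma A.1 (vMF concentration).** *For $x\sim\mathrm{vMF}(\mu,\kappa)$ and all $w\in\mathbb R^d$,*
$$\mathbb Ee^{w\cdot(x-A\mu)}\le e^{\sigma^2\|w\|^2/2}.$$
*The covariance of $x$ on $\mu^\perp$ is $\sigma^2I$. Also $\sigma^2\le1/d$ and $\mathbb Exx^\top\succeq\sigma^2I$. Finally, $A\ge A_\gamma\ge\gamma/(2+\gamma)$, and $A\to A_\gamma$ as $d\to\infty$ with $\gamma$ fixed.*

**Proof.** Let $\Lambda$ be the log moment generating function of one coordinate of a uniform unit vector. The product formula for Bessel functions (Watson, 1944, §15.41) gives
$$\Lambda(k)=\sum_{m\ge1}\log(1+k^2/j_m^2),$$
where the $j_m$ are the positive zeros of $J_{d/2-1}$. So $\Lambda$ is a concave function of $k^2$. Since $\Lambda'(\kappa)=A$, its slope is $\sigma^2/2$ at $\kappa^2$. Its slope at zero is $1/(2d)$, so $\sigma^2\le1/d$. The tangent bound gives
$$\log\mathbb Ee^{w\cdot x}=\Lambda(\|\kappa\mu+w\|)-\Lambda(\kappa)\le A\,\mu\cdot w+\sigma^2\|w\|^2/2.$$

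The covariance is the Hessian of $\Lambda(\|\cdot\|)$ at $\kappa\mu$, namely $\sigma^2(I-\mu\mu^\top)+\Lambda''(\kappa)\mu\mu^\top$. The last display implies $0\le\Lambda''(\kappa)\le\sigma^2$. Taking traces and using $\|x\|=1$,
$$\mathbb Exx^\top=\sigma^2I+(1-d\sigma^2)\mu\mu^\top,\qquad \frac{d-1}{d}\cdot\frac{2A}{\gamma}\le1-A^2\le\frac{2A}{\gamma}.$$
The remaining claims follow, since $A_\gamma=\gamma/(1+\sqrt{1+\gamma^2})$ is the positive root of $1-A^2=2A/\gamma$. ∎

Put $\nu_\pm=\pm A\mu_\pm=\rho u\pm\zeta v$. For a vector $w$, write
$$b=\rho\,u\cdot w,\qquad h=\zeta\,v\cdot w,\qquad b_\pm=w\cdot\nu_\pm=b\pm h.$$
Thus $b_\pm$ are the margins at the two class means.

**Lemma A.2 (Risk from margins).** *The function $Q$ is nonincreasing. For $s\in[0,1]$,*
$$\tfrac14e^{-2\kappa As^2}\le Q(s)\le e^{-\kappa As^2/2}.$$
*For $w\ne0$, we have $\mathcal R(w)=\frac12\sum_{k=\pm}Q\big(b_k/(A\|w\|)\big)$. Consequently,*
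$$\frac18\exp\Big(-\frac{2b^2}{\sigma^2\|w\|^2}\Big)\le\mathcal R(w)\le\exp\Big(-\frac{\min_kb_k^2}{2\sigma^2\|w\|^2}\Big),\tag{2}$$
*where the upper bound assumes $b_+,b_-\ge0$.*

**Proof.** Take distinct unit vectors with $n_1\cdot\mu\ge n_2\cdot\mu$, and let $e=(n_1-n_2)/\|n_1-n_2\|$. Reflection in $e^\perp$ maps $\{n_1\cdot x\le0<n_2\cdot x\}$ onto $\{n_2\cdot x\le0<n_1\cdot x\}$. On the first set, it changes $\mu\cdot x$ by $-2(e\cdot x)(e\cdot\mu)\ge0$. This proves monotonicity.

The upper bound on $Q$ is the Chernoff bound from Lemma A.1. For the lower bound, let $p$ be the vMF density and $p'$ its reflection in $n^\perp$. Then $p/p'=e^{2\kappa s\,n\cdot x}$, so $\int\min(p,p')=2Q(s)$ and $\mathrm{KL}(p\|p')=2\kappa As^2$. Now use $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}(p\|p')}$ (Tsybakov, 2009, Lemma 2.6).

The formula for $\mathcal R$ follows by conditioning on the class. It gives (2), because $\min_kb_k\le|b|$ and $\kappa/A=\sigma^{-2}$. ∎

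**Lemma A.3 (Symmetry and signal).** *In both noise models, the variables $U_i=u\cdot X_i$ have a common law. If $U$ has this law and $\varphi$ is bounded and measurable on $[-1,1]$, then*
$$\frac1N\sum_i\mathbb E[\varphi(U_i)X_i]=\mathbb E[\varphi(U)U]\,u.$$
*Moreover, $\bar U:=\mathbb EU\ge\eta\rho$, and $\eta>0$ for uncertain data.*

**Proof.** Reflecting $x$ in $u^\perp$ and negating $\tilde y$ turns a positive sample into a negative one, in distribution. This sends $X$ to $(2uu^\top-I)X$. The $u$ component is preserved and all other components are negated. As the classes have equal size, the first two claims follow.

For mislabeled data, $\bar U=\eta\rho$. For uncertain data, draw $(x,y)$ from the mixture and put $V=u\cdot x$ and $T(z)=\tanh(z\kappa\sin\phi/\omega)$. Then $\mathbb E[\tilde y\mid x,y]=T(V)$. Two increasing functions of $|V|$ have nonnegative covariance, so
$$\bar U=\mathbb E\big[|V|\,T(|V|)\big]\ge\mathbb E|V|\cdot\mathbb ET(|V|)\ge\mathbb E[yV]\cdot\mathbb E[yT(V)]=\rho\eta.$$
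Finally, $\eta>0$ because $\mathbb E[y\mid x]=\tanh(V\kappa\sin\phi)$ has the sign of $T(V)$. ∎

**Lemma A.4 (Uniform concentration).** *With probability at least $1-\delta$,*
$$K:=\sup_{r\in\mathbb R}\Big\|\frac1N\sum_i\big(\mathbf 1_{U_i>r}X_i-\mathbb E[\mathbf 1_{U_i>r}X_i]\big)\Big\|\le\frac{4+\sqrt{2\log(1/\delta)}}{\sqrt N}.$$

**Proof.** Symmetrization gives $\mathbb EK\le\frac2N\mathbb E\sup_r\|\sum_i\varsigma_i\mathbf 1_{U_i>r}X_i\|$, with independent uniform signs $\varsigma_i$. Condition on the data and sort the samples by decreasing $U_i$. Each sum is then a partial sum of a martingale with $N$ increments of norm one. Doob's $L^2$ inequality bounds the expected supremum by $2\sqrt N$, so $\mathbb EK\le4/\sqrt N$. Changing one sample changes $K$ by at most $2/N$. McDiarmid's inequality finishes the proof. ∎

**Proof of Theorem 3.3.** For the hinge loss, set $f'(z)=-1+\mathbf 1_{z>1}$. Every admissible loss then satisfies $|f'(z)+1|\le|z|$. For $a\ge0$, define
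$$\psi(a)=-\mathbb E[f'(aU)U],\qquad \hat\psi(a)=-\frac1N\sum_if'(aU_i)X_i.$$
The vector $-\hat\psi(a)$ is a gradient or subgradient of $L$ at $au$. By Lemma A.3, $\mathbb E\hat\psi(a)=\psi(a)u$.

We claim that
$$\|\hat\psi(a)-\psi(a)u\|\le(1+3a)K.\tag{3}$$
For smooth $f$, write
$$f'(aU)=f'(-a)+\int_{-1}^1af''(ar)\mathbf 1_{U>r}\,dr.$$
The first term contributes at most $(1+a)K$, by taking $r<-1$ in the definition of $K$. The integral contributes at most $2aK$. For the hinge loss, the left side of (3) is at most $K$ if $a\le1$, and at most $2K$ otherwise.

Let $a_t$ solve $\dot a=\psi(a)$ with $a_0=0$. The function $\psi$ is Lipschitz for smooth losses, and continuous and nonincreasing for the hinge loss. Hence the solution is unique and cannot cross a zero of $\psi$. Since $\psi(0)=\bar U>0$, it is nondecreasing. Also $\psi(a)\ge\bar U-a$, so
$$a_t\ge\bar U(1-e^{-t})\ge\frac{\eta\rho\,t}{1+t}.$$

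Put $\Delta_t=w_t-a_tu$. For convex $f$, monotonicity of the subdifferential and (3) give
$$\tfrac12\tfrac{d}{dt}\|\Delta_t\|^2\le(1+3a_t)K\|\Delta_t\|.$$
Thus $\|\Delta_t\|\le Kt(1+3a_t)$. On the event of Lemma A.4, which does not depend on $f$,
$$\frac{\|\Delta_t\|}{a_t}\le K\Big(\frac{1+t}{\eta\rho}+3t\Big)\le\vartheta(t).$$
For nonconvex $f$, the gradient of $L$ is 1-Lipschitz. The differential inequality gains a term $\|\Delta_t\|^2$, and Grönwall's inequality costs a factor $e^t$.

The angle between $w_t$ and $u$ is therefore at most $\theta_t$. Each $\nu_k$ makes angle $\pi/2-\phi$ with $u$, so $b_k/(A\|w_t\|)\ge\sin(\phi-\theta_t)$. Apply Lemma A.2, with $\kappa A/2\ge d\gamma^2/(4(2+\gamma))$. ∎

## B Proof of Theorem 3.4

In this appendix, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $f,\epsilon_0,\gamma_0,\delta$. The constant $C$ of the theorem is chosen last, large enough in terms of all the others.

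Write $y_ix_i=\nu_{y_i}+z_i$, so that $X_i=\xi_i(\nu_{y_i}+z_i)$. The $z_i$ are independent and centered. They are independent of the flips, and sub-Gaussian with variance proxy $\sigma^2$ by Lemma A.1. For $k,\xi\in\{\pm1\}$, put
$$I_{k\xi}=\{i:y_i=k,\ \xi_i=\xi\},\qquad Z_{k\xi}=\frac1N\sum_{i\in I_{k\xi}}z_i,\qquad \hat\epsilon_k=\frac{2|I_{k-}|}{N}.$$
Let $P$ be the projection onto $\mathrm{span}(u,v)$, and let
$$g=\sigma\sqrt{d/N},\qquad\Gamma=\sqrt{1+d/N}.$$

**Lemma B.1 (Typical samples).** *There is $C_0=C_0(\epsilon_0,\delta)$ such that, for $N,d\ge C_0$ and $\epsilon\in[\epsilon_0,1/2]$, the following hold with probability at least $1-\delta$.*

*(E1) For all $k,\xi$, we have $|I_{k\xi}|\ge\epsilon_0N/4$ and*
$$|\hat\epsilon_k-\epsilon|\lesssim N^{-1/2},\quad\|Z_{k\xi}\|\lesssim g,\quad\|PZ_{k\xi}\|\lesssim\sigma N^{-1/2},\quad\tfrac1N\textstyle\sum_i\|Pz_i\|^2\lesssim\sigma^2.$$

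*(E2) For all $w$, we have $\frac1N\sum_i(w\cdot z_i)^2\lesssim\sigma^2\Gamma^2\|w\|^2$.*

*(E3) Some unit vector $n$ orthogonal to $u,v,Z_{++},Z_{-+},Z_{--}$ satisfies $n\cdot Z_{+-}\gtrsim g$.*

*(E4) If $N\ge C_0d$, then for every $w$ the number of $i\in I_{++}$ with $|w\cdot x_i|\ge\sigma\|w\|/2$ is $\gtrsim N$.*

**Proof.** We allow failure probability $\delta/4$ for each item. The four displayed bounds in (E1) follow from second moments and Markov's inequality. The first of them gives the group sizes when $N$ is large. For (E3) and (E4), we condition on flips with these group sizes.

For (E2), take unit vectors $\alpha\in\mathbb R^N$ and $w\in\mathbb R^d$. The sum $\sum_i\alpha_i\,w\cdot z_i$ is sub-Gaussian with proxy $\sigma^2$. Take a union bound over $1/4$-nets of sizes $9^N$ and $9^d$. It shows that the matrix with rows $z_i$ has squared operator norm at most $8\sigma^2((N+d)\log9+\log(4/\delta))$.

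For (E3), condition also on the samples outside $I=I_{+-}$. Let $\Pi$ project onto a $(d-5)$-dimensional subspace orthogonal to the five listed vectors. By Lemma A.1, the vectors $\Pi z_i$ for $i\in I$ are i.i.d. with covariance $\sigma^2\Pi$, and $\mathbb E\|\Pi z_i\|^4\lesssim d^2\sigma^4$. So $Y=\|\sum_{i\in I}\Pi z_i\|^2$ satisfies
$$\mathbb EY=|I|(d-5)\sigma^2,\qquad \mathrm{Var}\,Y=|I|\,\mathrm{Var}\|\Pi z_i\|^2+2|I|(|I|-1)(d-5)\sigma^4.$$
Hence $\mathrm{Var}\,Y/(\mathbb EY)^2\lesssim1/N+1/d$. Chebyshev's inequality gives $Y\ge\mathbb EY/2$ with the required probability. Take $n$ along $\Pi Z_{+-}$.

For (E4), let $x\sim\mathrm{vMF}(\mu_+,\kappa)$. Lemma A.1 gives
$$\mathbb E(w\cdot x)^2\ge\max\{\sigma^2\|w\|^2,(w\cdot\nu_+)^2\},\qquad \mathbb E(w\cdot x)^4\lesssim\sigma^4\|w\|^4+(w\cdot\nu_+)^4.$$
By the Paley–Zygmund inequality, $\mathbb P(|w\cdot x|\ge\sigma\|w\|/2)$ is at least a positive absolute constant. These events are unions of two halfspaces, a class of VC dimension $O(d)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{d/|I_{++}|})$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality gives (E4) when $C_0$ is large. ∎

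**Lemma B.2 (Convex flows).** *If $f$ is convex, then $L(w_t)$ is nonincreasing, and for every $w^\circ$,*
$$\|w_t-w^\circ\|^2\le\|w^\circ\|^2+2t\,\big(L(w^\circ)-L(w_t)\big).\tag{4}$$
*Also $\|w_s\|\le2\|w_t\|$ for $s\le t$.*

**Proof.** Along the flow, $\frac d{ds}L(w_s)=-\|\dot w_s\|^2$ almost everywhere. By convexity, for almost every $s\le t$,
$$\tfrac12\tfrac d{ds}\|w_s-w^\circ\|^2\le L(w^\circ)-L(w_s)\le L(w^\circ)-L(w_t).$$
Integrating gives (4). Taking $w^\circ=w_t$ and integrating up to $s$ gives $\|w_s-w_t\|\le\|w_t\|$. ∎

From now on, we work on the event of Lemma B.1. Since $|b|\le\rho\|w\|$, inequality (2) gives
$$\log(1/\mathcal R(w))\le2S+\log8\qquad\text{for all }w.\tag{5}$$
If $S<1$, this proves (a), and (b) is vacuous. We may therefore assume $\sigma\le\rho$. The bound on $\gamma\sin^2\phi$ also gives $\rho^2\lesssim d\sigma^2$.

**The reference margin.** Let $F(z)=(1-\epsilon)f(z)+\epsilon f(-z)$, and define $\hat F_k$ in the same way with $\hat\epsilon_k$. Since $f$ is convex and nonnegative, $\lim_{z\to\infty}f'(z)\ge0$. Choose $B>0$ with $f'(B)>-\epsilon_0$. Then $F'(0)=-\eta$ and $F'(B)>0$.

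Put $q=\min_{|z|\le B+2}f''(z)>0$. On that interval $q\le F''\le1$. So the zero $b^*\in(0,B)$ of $F'$ satisfies $\eta\le b^*\le\eta/q$. Define $\bar b$ by
$$\dot{\bar b}=-\rho^2F'(\bar b),\qquad\bar b(0)=0.$$
Then $b^*e^{-\rho^2t}\le b^*-\bar b(t)\le b^*e^{-q\rho^2t}$, and therefore
$$\bar b(t)\asymp\eta\min(1,\rho^2t),\qquad 0\le b^*-\bar b(t)\lesssim\frac{\eta}{\rho^2t}.\tag{6}$$

Since $f'$ is 1-Lipschitz, expanding each sample around its class mean gives
$$\dot w=-\frac12\sum_k\hat F_k'(b_k)\nu_k-\sum_{k,\xi}\xi f'(\xi b_k)Z_{k\xi}-\frac1N\sum_iR_i(\nu_{y_i}+z_i),\qquad|R_i|\le|w\cdot z_i|.\tag{7}$$
Put $J_t=\sigma\Gamma\|w_t\|$. By (E2) and Lemma B.2, $\frac1N\sum_iR_i^2\lesssim J_t^2$ at all times $s\le t$.

**Lemma B.3 (Margins at the class means).** *For every $t>0$,*
$$|b(t)-\bar b(t)|\lesssim\frac{\min(1,\rho^2t)}{\sqrt N}+J_t,\qquad|h(t)|\lesssim\frac{\min(1,\zeta^2t)}{\sqrt N}+J_t.$$

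**Proof.** Fix $t$. Suppose first that $J_t\le c_1$, for a small constant $c_1$ to be chosen. Put $E=N^{-1/2}+J_t$. Let $t_1\le t$ be maximal such that $|b-\bar b|\le1$ and $|h|\le1$ on $[0,t_1]$. On this interval, $|b_\pm|\le B+2$.

Take inner products of (7) with $\rho u$ and $\zeta v$. By (E1), Cauchy–Schwarz and $\sigma\le\rho$,
$$\dot b=-\frac{\rho^2}2\big(F'(b+h)+F'(b-h)\big)+O(\rho^2E),$$
$$\dot h=-\frac{\zeta^2}2\big(F'(b+h)-F'(b-h)\big)+O\big(\zeta(\zeta+\sigma)E\big).$$
We use an elementary comparison. If $p(0)=0$ and $p\dot p\le\lambda(-qp^2+R|p|)$, then $|p(s)|\le R\min(1/q,\lambda s)$.

If $\zeta\ge\sigma$, this comparison and $F''\ge q$ give $|h|\lesssim E\min(1,\zeta^2t)$. If $\zeta<\sigma$, then $|h|\le2\sigma\|w_t\|\le2J_t$. In both cases the claimed bound on $h$ holds throughout $[0,t_1]$, and $|h|\lesssim E$.

Consequently, $\dot b=-\rho^2F'(b)+O(\rho^2E)$. Applying the comparison to $b-\bar b$ gives $|b-\bar b|\lesssim E\min(1,\rho^2t)$. None of these constants depends on $c_1$. For small $c_1$ and large $N$, both bounds are below $1/2$, so $t_1=t$ by continuity.

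Now suppose that $J_t>c_1$. For each $k$, choose $\xi$ with $\xi b_k(t)=-|b_k(t)|$. Since $f(z)\ge\max(0,-z)$,
$$f(0)\ge L(w_t)\ge-\frac1N\sum_{i\in I_{k\xi}}w_t\cdot X_i\ge\frac{\epsilon_0}4|b_k(t)|-\|Z_{k\xi}\|\,\|w_t\|.$$
Thus $|b_k(t)|\lesssim1+g\|w_t\|\lesssim J_t$. Also $\bar b\le B\lesssim J_t$, and both claims follow. ∎

Define
$$M(t)=\frac\eta\rho\min(1,\rho^2t)+g\min(t,\sigma^{-2}).$$
Since $S\ge1$, we have $\min(1,\rho^2t)/\min(1,\sigma^2t)\asymp1+S/(1+\rho^2t)$. With (6), this gives
$$\frac{\bar b(t)^2}{\sigma^2M(t)^2}\asymp\mathcal E(t).\tag{8}$$
Next, observe that
$$\frac{\min(1,\rho^2t)}{\min(1,A^2t)}\ge\max\{\sin^2\phi,\min(1,\rho^2t)\}.$$
Since $\rho,\zeta\le A$ and $\eta\sqrt N\ge C$, condition (1) and Lemma B.3 imply
$$|b_k(t)-\bar b(t)|\lesssim\bar b(t)/C+J_t.\tag{9}$$

**Lemma B.4 (Growth of the norm).** *If $t$ satisfies the conditions of part (b), then $\|w_t\|\lesssim M(t)$.*

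**Proof.** *Early times: $t\le\rho^{-2}$.* Apply (4) with $w^\circ=0$, and use $f(z)\ge f(0)-z$. Since $|1-2\hat\epsilon_k|\lesssim\eta$,
$$\|w_t\|^2\le\frac{2t}N\sum_iw_t\cdot X_i\lesssim t\big(\eta\max_k|b_k|+g\|w_t\|\big).$$
By (9), $|b_k|\lesssim\eta\rho^2t+\sigma\Gamma\|w_t\|$. Also $\eta\sigma\Gamma\le\eta\rho+g$. Hence
$$\|w_t\|^2\lesssim(t\eta\rho)^2+t(\eta\rho+g)\|w_t\|,$$
which gives $\|w_t\|\lesssim t(\eta\rho+g)=M(t)$.

*An inequality for all times.* Put $w^\circ=b^*u/\rho$, $r=\|w^\circ\|\asymp\eta/\rho$ and $\Delta=w_t-w^\circ$. Define
$$D_i=y_i\,w_t\cdot x_i-b^*=y_i\,\Delta\cdot x_i+w^\circ\cdot z_i,\qquad\Psi=\frac1N\sum_i\min\{(\Delta\cdot x_i)^2,1\}.$$
For every real $z$ and sign $\xi$,
$$\frac q2\min(z^2,1)\le f(\xi(b^*+z))-f(\xi b^*)-\xi f'(\xi b^*)z\le\frac{z^2}2.$$
Use the lower bound with $z=D_i$ and the upper bound with $z=w^\circ\cdot z_i$. We have
$$\min\{(\Delta\cdot x_i)^2,1\}\le2\min(D_i^2,1)+2(w^\circ\cdot z_i)^2,$$
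and (E1) gives $\frac1N\sum_i(w^\circ\cdot z_i)^2\lesssim\sigma^2r^2$. Therefore
$$L(w_t)-L(w^\circ)\ge\frac12\sum_k\hat F_k'(b^*)(b_k-b^*)+\sum_{k,\xi}\xi f'(\xi b^*)\,\Delta\cdot Z_{k\xi}+\frac q4\Psi-O(\sigma^2r^2).$$
Here $|\hat F_k'(b^*)|\lesssim N^{-1/2}$. By Lemma B.3 and (6),
$$|b_k-b^*|\lesssim\frac{\eta}{\rho^2t}+N^{-1/2}+J_t.$$
Combine these bounds with (4), using $N^{-1/2}\le\eta$ and $\sigma\Gamma N^{-1/2}\le\sqrt2\,g$. For every $t>0$, we obtain
$$\frac{\|\Delta\|^2}t+\Psi\lesssim\frac{r^2}t+\sigma^2r^2+\frac1N+g\,(\|\Delta\|+r).\tag{10}$$

*Intermediate times: $\rho^{-2}\le t\le\sigma^{-2}$.* Here $t/N\le t^2\rho^2/N\lesssim t^2g^2$. Multiplying (10) by $t$ gives $\|\Delta\|\lesssim r+tg$. Hence $\|w_t\|\lesssim M(t)$.

*Late times: $t\ge\sigma^{-2}$.* Now $C\le\mathcal E(t)\le\min(S,4\eta^2N/d)$. So (E4) applies, and $m:=\sigma r+\sqrt{d/N}\lesssim C^{-1/2}$.

Put $p(s)=\sigma\|w_s-w^\circ\|$. For every $s\ge\sigma^{-2}$, (E4) and (10) give
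$$\min\{p(s)^2,1\}\lesssim m^2+m\,p(s).$$
Thus $p(s)\le1$ implies $p(s)\le C'm$, for a constant $C'$ that does not depend on $C$. Enlarging $C'$, the intermediate case gives $p(\sigma^{-2})\le C'm$. For large $C$ we have $C'm<1$. By continuity, $p(s)\le C'm$ for all $s\ge\sigma^{-2}$. Finally, $r\le m/\sigma\asymp M(t)$. ∎

**Proof of Theorem 3.4.** *Part (b).* By Lemma B.4 and (8),
$$J_t\lesssim\frac{\Gamma\,\bar b(t)}{\sqrt{\mathcal E(t)}}\le\frac{\bar b(t)}{\sqrt C}.$$
For large $C$, (9) therefore gives $b_\pm(t)\ge\bar b(t)/2$. By (2), Lemma B.4 and (8),
$$\log\frac1{\mathcal R(w_t)}\ge\frac{\bar b(t)^2}{8\sigma^2\|w_t\|^2}\gtrsim\mathcal E(t).$$

*Part (a).* If $w_t=0$, the risk is one and there is nothing to prove. Otherwise, by (2) and (5), it suffices to show that
$$\frac{|b(t)|}{\sigma\|w_t\|}\lesssim\eta\sqrt{\frac Nd}\Big(1+\frac S{1+\rho^2t}\Big)+\Gamma.\tag{11}$$
Lemma B.3 and $N^{-1/2}\le\eta$ give $|b(t)|\lesssim\bar b(t)+J_t$. The term $J_t$ contributes $\Gamma$ to (11).

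Let $c_2>0$ be a small constant. If $J_t\ge c_2$, then $\bar b(t)\lesssim J_t$ and we are done. Otherwise $J_s\le2c_2$ for all $s\le t$. For small $c_2$ and large $N$, Lemma B.3 then gives $b_+(s)\ge-1/2$. Hence $f'(-b_+(s))\le f'(1/2)\le-1/2$.

Take the inner product of (7) with the vector $n$ from (E3). By (E2) and Cauchy–Schwarz,
$$-n\cdot\dot w_s\ge\tfrac12\,n\cdot Z_{+-}-O(\sigma^2\Gamma^2\|w_t\|).$$
Integrating over $[0,t]$ yields $\|w_t\|\,(1+t\sigma^2\Gamma^2)\gtrsim tg$. Therefore
$$\frac{\bar b(t)}{\sigma\|w_t\|}\lesssim\sqrt{\frac Nd}\Big(\frac{\bar b(t)}{t\sigma^2}+\bar b(t)\Big)+\bar b(t)\sqrt{\frac dN}.$$
By (6), $\bar b(t)\lesssim\eta$ and $\bar b(t)/(t\sigma^2)\asymp\eta S/(1+\rho^2t)$. This proves (11). ∎

## C Proof of Theorem 3.6

Constants now depend on $\gamma,\phi,\epsilon,\delta$, so $\rho\asymp1$. Again $C$ is chosen last. Apply Lemma B.1 with $\epsilon_0=\epsilon$ and failure probability $\delta/2$. Put
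$$w^\circ=u/\rho,\qquad\Delta=w_t-w^\circ,\qquad D_i=y_i\,w_t\cdot x_i-1,\qquad\Psi_1=\frac1N\sum_{i:\,\xi_i=1}|D_i|.$$

For large $N$, the ratios $p_k=|I_{k-}|/|I_{k+}|$ lie in $[c,1-c]$ for a constant $c>0$. A correctly labeled sample of class $k$ has loss $\max(0,-D_i)\ge-p_kD_i+c|D_i|$. A flipped sample has loss at least $2+D_i$.

Sum these bounds, using $D_i=b_{y_i}-1+w_t\cdot z_i$. The terms linear in $b_k-1$ cancel, by the choice of $p_k$. If $N_-$ is the number of flips, (E1) gives
$$L(w_t)\ge\frac{2N_-}N+c\Psi_1-O(g\|w_t\|).$$
Since the hinge loss is 1-Lipschitz, (E1) also gives $L(w^\circ)\le2N_-/N+O(\sigma)$. By (4),
$$\frac{\|\Delta\|^2}t+\Psi_1\lesssim\frac1t+\sigma+g\,(1+\|\Delta\|).\tag{12}$$

We also have $D_i=y_i\,\Delta\cdot x_i+w^\circ\cdot z_i$. So (E4) and (E1) give $\sigma\|\Delta\|\lesssim\Psi_1+\sigma$. As $g\le\sigma/\sqrt C$, the term $g\|\Delta\|$ in (12) can be absorbed, which leaves
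$$\frac{\|\Delta\|^2}t+\sigma\|\Delta\|\lesssim\frac1t+\sigma.$$
Hence $\|\Delta\|\lesssim1$ for all $t$. Returning to (12), we get $\Psi_1\lesssim1/t+\sigma$. Averaging $D_i$ over $I_{k+}$ then gives $|b_k-1|\lesssim1/t+\sigma$.

Recall that $\sigma^2\le1/d$. For large $d$, there is thus a constant $t_0$ such that $b_\pm\ge1/2$ for all $t\ge t_0$. At these times, (2) gives $\log(1/\mathcal R(w_t))\gtrsim\sigma^{-2}\ge d$.

For $0<t\le t_0$, apply Theorem 3.3 with failure probability $\delta/2$. For large $N$ we have $\theta_t\le\phi/2$, which gives the same conclusion. ∎

## D Proof of Theorem 3.7

*Part (a).* Let $\hat\mu=\frac1N\sum_iX_i$ and $\hat\Sigma=\frac1N\sum_ix_ix_i^\top$. Since $\mathbb E\|\hat\mu\|^2\le\eta^2+1/N$, we have $\|\hat\mu\|=O_P(N^{-1/2})$. The bound $|f'(z)+1|\le|z|$, which also holds for all subgradients of the hinge loss, gives $\|\dot w_s\|\le\|\hat\mu\|+\|w_s\|$. Hence $\sup_{s\le t}\|w_s\|=O_P(N^{-1/2})$.

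Every margin is at most $\|w_s\|$ in absolute value. Expanding $f'$ at zero gives, uniformly on $[0,t]$,
$$\dot w_s=\hat\mu-f''(0)\hat\Sigma w_s+o_P(N^{-1/2}).$$
We have $\sigma^2\Gamma^2\le1/d+1/N\to0$. By (E2) and Cauchy–Schwarz, in operator norm,
$$\hat\Sigma=\rho^2uu^\top+\zeta^2vv^\top+o_P(1).$$
Since $\sigma\to0$, we also have
$$\sqrt N\,u\cdot\hat\mu=\frac\rho{\sqrt N}\sum_i\xi_i+o_P(1),\qquad\sqrt N\,v\cdot\hat\mu=\frac\zeta{\sqrt N}\sum_iy_i\xi_i+o_P(1).$$
The classes are balanced. By the Lindeberg central limit theorem, $N^{-1/2}(\sum_i\xi_i,\sum_iy_i\xi_i)$ converges in law to $(\ell+G_1,G_2)$, where $G_1,G_2$ are independent standard normals.

Solve the linear equation along $u$ and $v$, and use $A\to A_\gamma$. This gives
$$\sqrt N\,b_\pm(t)\ \Longrightarrow\ H_u(\ell+G_1)\pm H_vG_2.$$
Since $H_u>0$, the limits have no atom at zero. Meanwhile, $\sqrt N\sigma\|w_t\|\to0$ in probability. So $|b_k|/(\sigma\|w_t\|)\to\infty$ in probability.

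By Lemma A.2 and the identity $Q(-s)=1-Q(s)$,
$$\mathcal R(w_t)-\tfrac12\big(\mathbf 1_{b_+<0}+\mathbf 1_{b_-<0}\big)\longrightarrow0$$
in probability. These variables are bounded, so taking expectations proves (a).

*Part (b).* Name the two clusters 1 and 2, and reveal to the learner the cluster of every sample. Under hypothesis $j$, cluster $j$ is the positive class. Any output has risks $\mathcal R_1+\mathcal R_2\ge1$ under the two hypotheses.

Let $\chi_i$ indicate that $\tilde y_i$ disagrees with the true label under hypothesis 1. The embeddings and cluster names have the same law under both hypotheses. They are independent of $\chi$, whose law is $P_1=\mathrm{Ber}(\epsilon)^{\otimes N}$ or $P_2=\mathrm{Ber}(1-\epsilon)^{\otimes N}$. Therefore
$$\mathbb E_1\mathcal R_1+\mathbb E_2\mathcal R_2\ge\sum_\chi\min\{P_1(\chi),P_2(\chi)\}\ge2\,\mathbb P\big(\mathrm{Bin}(N,\epsilon)>N/2\big).$$
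One of the two expected risks is at least half of the right side. The central limit theorem gives the limit $\Phi(-\ell)$. ∎
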